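# Canonical Correlation at No Cost in Reconstruction: The Large-Weight Limit of Conditional Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partially linear invertible canonical correlation analysis (PLiCCA) can be fitted by a conditional variational autoencoder (VAE), whose loss adds a weighted reconstruction error to a regression term. We ask what the fit converges to as the weight grows. One expects reconstruction to crowd out correlation, especially when the latent dimension is below the intrinsic dimension of the data. We prove that this does not happen if the posterior covariance is learned, subject to a bound on its condition number. In every latent dimension, the reconstruction error vanishes and the limit points of the optimal embeddings solve a conditional normalizing flow problem in which the geometry of the data plays no role. If the leading canonical variables are Gaussian, the optimal embeddings attain the canonical correlations of the problem with no invertibility constraint. With the posterior covariance fixed at the identity, we show that the same limit can lose almost all of the correlation.

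## 1 INTRODUCTION

An interpretable representation of a target view $Y\in\mathbb R^q$ should allow $Y$ to be reconstructed, and it should also correlate with an auxiliary view $X\in\mathbb R^p$. Buenfil and Lila (2026) formalize these two demands as PLiCCA. Their estimator PLiCCA-VAE fits a conditional VAE with encoder $g:\mathbb R^q\to\mathbb R^d$, decoder $f$, and prior $\mathcal N(B^\top X,I_d)$. It then applies linear canonical correlation analysis (CCA) to $g(Y)$ and $X$. They show that a large reconstruction weight $\lambda$ keeps $g$ from collapsing to zero.

This leaves a question: **what does a large reconstruction weight do to the canonical variables?** With an affine decoder, the reconstruction error is at least that of principal component analysis (PCA), and any excess is multiplied by $\lambda$. The embedding is therefore pushed toward the leading principal components, whether or not they are related to $X$.

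Nonlinear codes behave differently. Correlation depends only on the coarse position of a point in the latent space, while reconstruction can use its fine position. We show that, with a learned variance, these two scales can be optimized separately at a total cost that tends to zero.

**Contributions.**

(i) We identify the limit of the population problem as $\lambda\to\infty$, for every latent and intrinsic dimension (Theorem 3.1).

(ii) When the leading canonical variables are Gaussian, we prove that they are recovered exactly, by codes that are also asymptotically optimal as unsupervised VAEs (Theorem 3.2). The decoders need not have a limit (Corollary 3.1).

(iii) We prove the rearrangement theorem behind these results (Theorem 4.1), and we show that recovery can fail for the unit-variance objective (Theorem 4.2).

## 2 BACKGROUND AND RELATED WORK

Michaeli et al. (2016) solved partially linear CCA without an invertibility constraint. Wang et al. (2015) balanced a CCA objective against a reconstruction error. For PLiCCA-VAE, the existing guarantee is the lower bound of Buenfil and Lila (2026) on the variance of $g(Y)$, which does not involve $X$. Identifiability results for conditional VAEs (Khemakhem et al., 2020) and nonlinear CCA (Lyu et al., 2022; Han et al., 2026) start from injective generative models. They do not treat reconstruction through a latent space that is too small for the data.

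The limit $\lambda\to\infty$ is the limit of small decoder variance. Linear VAEs recover probabilistic PCA (Lucas et al., 2019). For nonlinear VAEs, Dai and Wipf (2019) and Zheng et al. (2022) study global optima when the latent dimension is at least the intrinsic dimension. Nielsen et al. (2020) suggested that a VAE becomes a normalizing flow in this limit. Reizinger et al. (2022) proved a corrected statement for smooth invertible decoders in equal dimensions. We allow every latent dimension, optimize the decoder separately for each $\lambda$, and determine the effect of supervision on the loss up to $o(1)$. The limiting problem is related to the Gaussian embeddings of Painsky and Tishby (2018).

Several ideas in our proofs come from coding theory. Storing many coordinates in the digits of a few goes back to Shannon (1949), and Chu et al. (2017) observed similar behavior in trained networks. The slowly growing gaps in Lemma A.2 adapt a construction of Taherzadeh and Khandani (2008). Local rescaling is standard in entropy-constrained quantization (Gray et al., 2002). Order-optimal codes of this kind lose a constant number of nats, which is as large as the whole effect of $X$. The new step is to cut up an unknown optimal code and reassemble it with a vanishing loss.

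## 3 THE LARGE-WEIGHT LIMIT

### 3.1 Population problem

We take $p\ge d$, $\mathbb E[X]=0$ and $\Sigma_X=I_p$; a linear change of $X$ is absorbed by $B$. Put $\mu(Y)=\mathbb E[X|Y]$. Let $\Gamma=\Sigma_{\mu(Y)}$ have eigenvalues $\gamma_1^2\ge\dots\ge\gamma_p^2$, where $\gamma_i\ge0$, with orthonormal eigenvectors $\theta_i$. Set $\gamma_0=1$ and $\gamma_{p+1}=0$. For $\gamma_i>0$, define
$$U_i=\theta_i^\top\mu(Y)/\gamma_i .$$
These are the canonical variables of partially linear CCA with no invertibility constraint. The following assumption is in force throughout.

**Assumption 1** *We have $\gamma_1<1$, and for some integer $k\ge1$:*

*(a) $\mathbb P(\|Y-y\|\le r)\le Cr^k$ for all $y\in\mathbb R^q$ and $r>0$;*

*(b) $Y=\phi(\alpha(Y))$ for a Lipschitz map $\phi:\mathbb R^k\to\mathbb R^q$ and a measurable map $\alpha$ with $\mathbb E\|\alpha(Y)\|^{2k}<\infty$.*

Conditions (a) and (b) say that $Y$ has intrinsic dimension $k$. They hold for any bounded density on a compact $k$-dimensional $C^1$ submanifold, and for any bi-Lipschitz image of a nondegenerate Gaussian vector in $\mathbb R^k$. No relation between $k$ and $d$ is assumed.

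Fix any $\chi\ge1$. A *code* $\kappa=(g,S,f)$ consists of a measurable posterior $q(\cdot|y)=\mathcal N(g(y),S(y))$ and a measurable decoder $f$, where $S(y)\succ0$ has condition number at most $\chi$. The case $\chi=1$ is a learned isotropic variance. Write $Z=g(Y)+S(Y)^{1/2}\xi$, with $\xi\sim\mathcal N(0,I_d)$ independent of $(X,Y)$. The conditional loss and the unsupervised loss with prior density $\rho$ are
$$\mathcal L_\lambda(\kappa,B)=\mathbb E\,D_{KL}\big(q(\cdot|Y),\mathcal N(B^\top X,I_d)\big)+\lambda\,\mathbb E\|Y-f(Z)\|^2, \tag{1}$$
$$\mathcal U_\lambda(\kappa,\rho)=\mathbb E\,D_{KL}\big(q(\cdot|Y),\rho\big)+\lambda\,\mathbb E\|Y-f(Z)\|^2. \tag{2}$$
Loss (1) is the population loss of PLiCCA-VAE with a data-dependent posterior covariance (Buenfil and Lila, 2026, Section 4.2.1) and no sparsity penalty.

Let $\mathcal L^*_\lambda=\inf_{\kappa,B}\mathcal L_\lambda(\kappa,B)$ and $\mathcal U^*_\lambda=\inf_\kappa\mathcal L_\lambda(\kappa,0)$. A family $(\kappa_\lambda,B_\lambda)$ is *near-optimal* if its loss is $\mathcal L^*_\lambda+o(1)$ as $\lambda\to\infty$. Linear CCA between $g_\lambda(Y)$ and $X$ gives the outputs of the method: correlations $\hat\gamma_i$, vectors $\hat\theta_i$, and standardized variables $\hat U_i$, for $i\le d$.

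### 3.2 Connection to conditional normalizing flows

Call a random vector $Z\in\mathbb R^d$ *admissible* if it is square integrable and conditionally independent of $X$ given $Y$. Let $h(Z)$ be its differential entropy, with $h(Z)=-\infty$ if it has no density. Define
$$\mathcal R(Z,B)=\tfrac12\mathbb E\|Z-B^\top X\|^2+\tfrac d2\log2\pi,\qquad \Phi(Z,B)=\mathcal R(Z,B)-h(Z),$$
and let $\Phi^*$ be the infimum of $\Phi$ over admissible $Z$ and all $B$.

Suppose $Z=\tilde g(W)$ for a diffeomorphism $\tilde g$ and a first-stage representation $W$ of finite entropy. Then $h(Z)=h(W)+\mathbb E\log|\det J_{\tilde g}(W)|$, so $\Phi$ is the conditional flow loss up to a constant. The problem defining $\Phi^*$ is the flow problem with the first stage left free.

**Theorem 3.1** *As $\lambda\to\infty$,*
$$\mathcal L^*_\lambda-\mathcal U^*_\lambda\longrightarrow\Phi^*.$$
*Let $(\kappa_\lambda,B_\lambda)$ be near-optimal. Then $\mathbb E\|Y-f_\lambda(Z_\lambda)\|^2=O(1/\lambda)$ and $\mathbb E\|Z_\lambda-g_\lambda(Y)\|^2\to0$. Every sequence $\lambda\to\infty$ has a subsequence along which $\|g_\lambda(Y)\|^2$ is uniformly integrable and*
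$$B_\lambda\to B,\qquad (X,Y,g_\lambda(Y))\to(X,Y,Z)\ \text{in law},$$
*where $Z$ is admissible and $\Phi(Z,B)=\Phi^*$.*

**Remark 1** *For admissible $Z$,*
$$\mathbb E\|Z-B^\top X\|^2=\mathbb E\|Z-B^\top\mu(Y)\|^2+\operatorname{tr}\big(B^\top(I_p-\Gamma)B\big).$$
*The limit problem therefore depends only on the law of $\mu(Y)$. Directions of $Y$ that are unrelated to $X$ have no effect on it, however large their variance.*

### 3.3 Recovery of the canonical variables

**Theorem 3.2** *Let $(\kappa_\lambda,B_\lambda)$ be near-optimal.*

*(i) We have $\limsup_{\lambda\to\infty}\frac12\sum_{i\le d}\log(1-\hat\gamma_i^2)\le\Phi^*$, and $\Phi^*<0$ whenever $\gamma_1>0$.*

*(ii) Suppose that the variables $U_i$ with $i\le d$ and $\gamma_i>0$ are jointly Gaussian. Then*
$$\Phi^*=\tfrac12\sum_{i\le d}\log(1-\gamma_i^2),\qquad \hat\gamma_i\to\gamma_i\quad(i\le d).$$
*If $i\le d$ and $\gamma_{i-1}>\gamma_i>\gamma_{i+1}$, then, up to sign, $\hat\theta_i\to\theta_i$ and $\hat U_i\to U_i$ in $L^2$. Moreover,*
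$$\mathcal U_\lambda\big(\kappa_\lambda,\mathcal N(0,\Sigma_{Z_\lambda})\big)=\mathcal U_\lambda^*+o(1). \tag{3}$$

Part (ii) covers jointly Gaussian views. It also covers $Y=\phi(A)$ with $(A,X)$ jointly Gaussian and $\phi$ an unknown bi-Lipschitz map. In these models, one code asymptotically attains both the largest correlations available to any embedding and, by (3), the optimal loss of a VAE that ignores $X$.

### 3.4 Latent traversals

A latent coordinate is usually interpreted by decoding a line in the latent space. The convergence of the encoder does not justify this step.

**Corollary 3.1** *Along the subsequence in Theorem 3.1, $(f_\lambda(Z_\lambda),Z_\lambda)\to(Y,Z)$ in law. Unless $Y$ is almost surely a function of $Z$, the decoders $f_\lambda$ do not converge locally in Lebesgue measure.*

For example, let $(X,Y)$ be nondegenerate Gaussian, with $q>d$ and $\gamma_1>\dots>\gamma_{d+1}$. Then $Z$ is a linear function of $U_1,\dots,U_d$ and does not determine $Y$. The codes in any fixed latent ball $E$ decode, in the limit, to the whole conditional law of $Y$ given $Z\in E$. Their average converges to $\mathbb E[Y|Z\in E]$, so locally averaged traversals have a limit although the decoder does not.

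## 4 THE ROLE OF THE POSTERIOR VARIANCE

### 4.1 Learned variance

The results above rest on the following theorem. It converts any unsupervised code into a conditional one at the price given by $\Phi$.

**Theorem 4.1** *Let $\rho$ be a bounded, continuous, positive probability density, and let $\kappa_\lambda$ be any family of codes. For every $B$ and every admissible $Z^*$,*
$$\inf_\kappa\mathcal L_\lambda(\kappa,B)\le\mathcal U_\lambda(\kappa_\lambda,\rho)+\Phi(Z^*,B)+o(1).$$

The proof cuts the latent space into cubes whose side is a large but bounded number of noise widths. Most data points turn out to lie close to a single point attached to their cube. We sort the cubes by these points, rescale them, and repack them to follow $Z^*$. Cubes that represent distant data are kept apart by gaps of small total volume. The learned variance is what permits the rescaling.

### 4.2 Unit variance

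With $S\equiv I_d$, loss (1) becomes
$$\tfrac12\mathbb E\|g(Y)-B^\top X\|^2+\lambda\,\mathbb E\|Y-f(g(Y)+\xi)\|^2. \tag{4}$$
This is half of objective (15)–(16) of Buenfil and Lila (2026), with $\lambda_{\rm VAE}=2\lambda$.

Fix $k\ge d$, $\gamma\in(0,1)$ and $w\in(0,1/2)$. Let $A$ be uniform on $[0,1]^k$, let $J$ be Bernoulli with mean $w$, and let $\zeta\sim\mathcal N(0,I_d)$, all independent. For $i\le d$, let $U_i$ be the standard normal quantile of $A_i$. Put
$$X=\gamma U+\sqrt{1-\gamma^2}\,\zeta,\qquad Y=\begin{cases}A,&J=1,\\-w^2A,&J=0.\end{cases} \tag{5}$$
Assumption 1 holds and $\mu(Y)=\gamma U$ is Gaussian. With a learned variance, Theorem 3.2 therefore gives $\sum_i\hat\gamma_i^2\to d\gamma^2$.

**Theorem 4.2** *In model (5), every family that minimizes (4) up to $o(1)$ satisfies*
$$\limsup_{\lambda\to\infty}\sum_{i\le d}\hat\gamma_i^2\le Cw,$$
*where $C$ depends only on $d$, $k$ and $\gamma$.*

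The rare component needs most of the latent volume. With a fixed noise level, it then carries almost all of the latent variance.

## 5 DISCUSSION

With a learned variance and Gaussian canonical variables, the population loss of PLiCCA-VAE has no asymptotic trade-off between correlation and reconstruction. With unit variance, the trade-off can be almost total. The choice of posterior family thus changes what the method estimates.

Our results concern global optima over measurable maps, and they give no rate in $\lambda$. Lipschitz bounds, a variance floor, finite samples or the optimizer may keep a trained model far from this limit. We also do not treat covariances with unbounded condition number, for which some latent coordinates may stay inactive.

---

# Supplementary Materials

## A Supporting results

We use the three scales
$$\eta=\lambda^{-1/2},\qquad V=\lambda^{k/2},\qquad s=V^{-1/d}.$$
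They are the resolution in the data space, the number of resolvable cells, and the resolution in the latent space. We write $|E|$ for Lebesgue measure and $\mathbb E_y$ for expectation given $Y=y$. Data points $y$ are taken to satisfy $y=\phi(\alpha(y))$. All boxes and cubes are axis-parallel.

Put $\psi_B(y,z)=\frac12\mathbb E_y\|z-B^\top X\|^2+\frac d2\log2\pi$, and define the pointwise losses
$$\ell(y)=\mathbb E_y\big[\log q(Z|y)-\log\rho(Z)+\lambda\|y-f(Z)\|^2\big]-\log V,$$
$$\ell_B(y)=\mathbb E_y\big[\log q(Z|y)+\psi_B(y,Z)+\lambda\|y-f(Z)\|^2\big]-\log V.$$
Their means are $\mathcal U_\lambda-\log V$ and $\mathcal L_\lambda-\log V$.

### A.1 A priori bounds

**Lemma A.1** *Let $\rho$ be as in Theorem 4.1. Every code satisfies $\mathbb Ee^{-\ell(Y)}\le C_0$, where $C_0$ depends only on Assumption 1. In particular, $\mathcal U_\lambda\ge\log V-\log C_0$.*

*If a sequence of codes has $\mathcal U_\lambda\le\log V+O(1)$, then:*

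*(i) $\lambda\,\mathbb E\|Y-f(Z)\|^2=O(1)$;*

*(ii) $\mathbb P(Z\in E)\to0$ as $\int_E\rho\to0$, uniformly along the sequence;*

*(iii) $g(Y)$ and the logarithms of the eigenvalues of $S(Y)/s^2$ are bounded in probability.*

**Proof of Lemma A.1**

Assumption 1(a) gives $V\,\mathbb Ee^{-\lambda\|Y-y\|^2/2}\le C_0$ for all $y\in\mathbb R^q$. Set
$$D=\lambda\|Y-f(Z)\|^2,\qquad M=\log\frac{q(Z|Y)}{V\rho(Z)}+\frac D2 .$$
Then
$$\mathbb E[e^{-M};Z\in E]=V\int_E\rho(z)\,\mathbb Ee^{-\lambda\|Y-f(z)\|^2/2}\,dz\le C_0\int_E\rho .$$
Since $\ell(Y)=\mathbb E[M+D/2\,|\,Y]$, Jensen's inequality gives the first claim. We also have $\mathbb EM^-\le C_0$. So $\mathbb E|M|$ and $\mathbb ED$ are bounded when $\mathbb E\ell(Y)$ is bounded above, which proves (i).

For every $x>0$, $\mathbb P(Z\in E)\le\mathbb E|M|/x+C_0e^x\int_E\rho$. This proves (ii), and it shows that $Z$ and $\log\rho(Z)$ are bounded in probability. Finally,
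$$\tfrac12\log\det(S(Y)/s^2)=-M+\tfrac12D-\tfrac12\|\xi\|^2-\tfrac d2\log2\pi-\log\rho(Z)$$
is bounded in probability. The bound on the condition number gives the claim about eigenvalues. The claim about $g(Y)=Z-S(Y)^{1/2}\xi$ follows. □

### A.2 Packing with gaps

**Lemma A.2** *Fix $\epsilon\in(0,1]$ and a bound on the ratios of the sides of a box $R\subset\mathbb R^d$. For all large $n$, there are disjoint cubes $I_1,\dots,I_n\subset R$ of side*
$$a=\frac{(|R|/n)^{1/d}}{1+9d\epsilon}$$
*and a measurable map $\nu:R\to\{1,\dots,n\}$, equal to $u$ on $I_u$, with the following property. For $z\in I_u$,*
$$|\nu(z')-u|\le e^{\|z-z'\|/(\epsilon a)}\ \text{ if }z'\in R,\qquad \|z-z'\|\ge\epsilon a\log n\ \text{ if }z'\notin R .$$

**Proof of Lemma A.2**

A block of level $0$ is a cube of side $a$. To form a block of level $j+1$, surround each of $2^d$ blocks of level $j$ by a margin of width $\epsilon ad(j+1)$, and stack them into a cube. The sides satisfy $a_{j+1}=2(a_j+2\epsilon ad(j+1))$, so $a_j\le2^ja(1+8d\epsilon)$.

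Stop at level $j_*=\lfloor(\log_2n)/(2d)\rfloor$, and add a final margin of width $\epsilon a\log n=o(2^{j_*}a)$. We need $\lceil n2^{-dj_*}\rceil$ of these padded blocks. Their side is $o(|R|^{1/d})$, and their total volume is at most
$$|R|\left(\frac{1+8d\epsilon+o(1)}{1+9d\epsilon}\right)^d .$$
Hence they fit in $R$ for large $n$. Number the cubes so that every block has consecutive numbers, and keep the first $n$.

Suppose $I_u$ and $I_v$ first share a block at level $j+1$. Then $|u-v|<2^{d(j+1)}$, and their distance is at least $2\epsilon ad(j+1)$. If they share no block, their distance is at least $2\epsilon a\log n$. In both cases it is at least $2\epsilon a\log|u-v|$.

Let $\nu(z')$ index a cube nearest to $z'$. That cube is within $2\|z-z'\|$ of $I_u$, which gives the first bound. The final margin gives the second. □

We will use the following *list code*. Let $y_1,\dots,y_n\in\mathbb R^q$ have consecutive distances at most $\Delta$. Apply the lemma with $\epsilon=1$, and set $f(z)=y_{\nu(z)}$ on $R$. Encode a point $y$ within $\Delta$ of $y_u$ by the center of $I_u$ plus $\sigma\xi$, where $\sigma\le a$. Then
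$$\mathbb E_y\big[\|y-f(Z)\|^2;Z\in R\big]\le\Delta^2\,\mathbb E\big(1+e^{\|\xi\|}\big)^2=C\Delta^2, \tag{6}$$
and $Z\notin R$ requires $\|\xi\|\ge\log n$. In all our uses, $n$ grows like a positive power of $\lambda$, so that
$$\lambda\,\mathbb E\big[1+\|\xi\|^2;\ \|\xi\|\ge\log n\big]\to0. \tag{7}$$
To obtain lists, we enumerate the cells of a cubical grid in *snake order*, meaning that consecutive cells share a face.

**Lemma A.3** *Fix $B$ and $L>0$. There are an integrable $F(Y)$ and, for each $\lambda$, an isotropic encoder and a decoder defined on $\{z_1\ge L\}$, with the following property. If the decoders are extended to $\{z_1<L\}$ by functions bounded uniformly in $\lambda$, then $\ell_B\le F$ everywhere for all large $\lambda$.*

*In particular, $\inf_\kappa\mathcal L_\lambda(\kappa,B)\le\log V+O(1)$.*

**Proof of Lemma A.3**

Number the unit lattice cubes of $\mathbb R^k$ by increasing distance from the origin. The index $j(y)$ of the cube containing $\alpha(y)$ satisfies
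$$c(1+\|\alpha(y)\|)\le j(y)\le C(1+\|\alpha(y)\|)^k .$$
Split cube $j$ into $n=\lceil1/\eta\rceil^k$ equal cells, and list the images of their centers under $\phi$ in snake order. Use the list code with $\Delta=C\eta$ and $\sigma=a$ in the box $[L+j,L+j+1]\times[0,1]^{d-1}$. Set the decoder to zero on the rest of the half-space.

Then $\mathbb E_y\log q(Z|y)=\log V+O(1)$ and $\mathbb E_y\psi_B(y,Z)\le C(j(y)^2+\mathbb E_y\|X\|^2)$. By (6), the weighted reconstruction error inside the box is at most $C$. Outside the box we use $\|y\|\le Cj(y)$ and $\|f(z)\|=O(1+\|z\|)$. By (7), that contribution is $o(1)\,j(y)^2$.

We can therefore take $F(y)=C(j(y)^2+\mathbb E_y\|X\|^2)$, with $C$ independent of the extension. It is integrable by Assumption 1(b). □

### A.3 Reduction to finitely many cells

**Lemma A.4** *Let $Z^*$ be admissible with $\Phi(Z^*,B)<\infty$, and let $\epsilon_0>0$. There are a finite measurable partition $(\mathcal A_i)$ of $\mathbb R^q$, with $P_i=\mathbb P(Y\in\mathcal A_i)>0$, and cubes $R_i$ with disjoint interiors, such that*
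$$\Psi(y)=\log\frac{P_i}{|R_i|}+\sup_{z\in R_i}\psi_B(y,z)\qquad(y\in\mathcal A_i)$$
*satisfies $\mathbb E\Psi(Y)\le\Phi(Z^*,B)+\epsilon_0$.*

**Proof of Lemma A.4**

Tile $\mathbb R^d$ by small equal cubes $R_1,R_2,\dots$, and let $I$ index the cube containing $Z^*$. Its entropy $H(I)$ is finite, because $Z^*$ is square integrable. Jensen's inequality gives $h(Z^*)\le H(I)+\log|R_1|$.

Put $c_i(y)=\sup_{z\in R_i}\psi_B(y,z)$. As the mesh tends to zero, $\mathbb Ec_I(Y)\to\mathbb E\psi_B(Y,Z^*)=\mathcal R(Z^*,B)$. Fix a fine mesh, and replace all indices above a large threshold by $1$. This changes $H(I)$ and $\mathbb Ec_I(Y)$ by arbitrarily little.

It remains to make $I$ a function of $Y$. We use the theorem of Dvoretzky et al. (1951). Given a nonatomic law $P$, finitely many measurable weights $\pi_i\ge0$ with $\sum_i\pi_i=1$, and finitely many integrable functions $c$, it provides a partition with $\int_{\mathcal A_i}c\,dP=\int\pi_ic\,dP$ for all $i$ and $c$. The law of $Y$ is nonatomic by Assumption 1(a). Apply the theorem to $\pi_i(y)=\mathbb P(I=i|Y=y)$ and the functions $1,c_1,c_2,\dots$, and merge any null cells into another cell. □

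## B Proofs for Section 3

These proofs use Theorem 4.1, which is proved independently in Section C.

### B.1 Proof of Theorem 3.1

For admissible $Z$,
$$\mathbb E[Z^\top B^\top X]=\mathbb E[Z^\top B^\top\mu(Y)]\le\gamma_1(\mathbb E\|Z\|^2)^{1/2}\|B\|_F.$$
Hence
$$\mathbb E\|Z-B^\top X\|^2\ge(1-\gamma_1)\big(\mathbb E\|Z\|^2+\|B\|_F^2\big). \tag{8}$$

Let $\mathcal P$ be the set of densities proportional to $e^{\varphi(z)-\|z\|}$ with $\varphi$ bounded and continuous, and let $\rho_0$ correspond to $\varphi=0$. The Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3) states that $D_{KL}(P,\rho_0)=\sup_\varphi\{\int\varphi\,dP-\log\int e^\varphi\rho_0\}$. For square-integrable $Z$ it gives
$$\sup_{\rho\in\mathcal P}\mathbb E\log\rho(Z)=-h(Z). \tag{9}$$
By (1) and (2), for $\rho\in\mathcal P$ or $\rho$ Gaussian,
$$\mathcal L_\lambda(\kappa_\lambda,B_\lambda)-\mathcal U_\lambda(\kappa_\lambda,\rho)=\mathcal R(Z_\lambda,B_\lambda)+\mathbb E\log\rho(Z_\lambda). \tag{10}$$

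*Compactness.* The left side of (10) is bounded above by Lemmas A.1 and A.3. Taking $\rho=\rho_0$ and using (8), we see that $\mathbb E\|Z_\lambda\|^2$ and $B_\lambda$ are bounded. Then (10) gives $\mathcal U_\lambda(\kappa_\lambda,\rho_0)\le\log V+O(1)$. Lemma A.1 now yields the reconstruction bound, and it shows that $Z_\lambda-g_\lambda(Y)\to0$ in probability.

Pass to a subsequence on which $B_\lambda\to B$, $(X,Y,Z_\lambda)\to(X,Y,Z)$ in law, and $\mathcal R(Z_\lambda,B_\lambda)\to\mathcal R_\infty$. By Fatou's lemma, $\mathcal R_\infty\ge\mathcal R(Z,B)$.

The limit $Z$ is admissible. Indeed, for bounded continuous $a$ and $b$,
$$\mathbb E[a(X)b(Y,Z_\lambda)]=\mathbb E\big[\mathbb E[a(X)|Y]\,b(Y,Z_\lambda)\big].$$
This identity passes to the limit, because the law of $Y$ is fixed and $\mathbb E[a(X)|Y]$ can be approximated in $L^1$ by bounded continuous functions of $Y$.

*Optimality of the limit.* For $\rho\in\mathcal P$, the variables $\log\rho(Z_\lambda)$ are bounded in $L^2$. So (10) gives
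$$\mathcal L^*_\lambda-\mathcal U_\lambda(\kappa_\lambda,\rho)\to\mathcal R_\infty+\mathbb E\log\rho(Z). \tag{11}$$
By Theorem 4.1, this limit is at most $\Phi^*$. Taking the supremum in (9), we obtain
$$\Phi(Z,B)\le\mathcal R_\infty-h(Z)\le\Phi^*.$$
An independent standard Gaussian with $B=0$ has $\Phi=0$. Thus $\Phi^*\le0$, and $h(Z)$ is finite. It follows that $\Phi(Z,B)=\Phi^*$ and $\mathcal R_\infty=\mathcal R(Z,B)$.

The last equality makes $\|Z_\lambda-B_\lambda^\top X\|^2$ uniformly integrable. The same then holds for $\|Z_\lambda\|^2$ and for $\|g_\lambda(Y)\|^2=\|\mathbb E[Z_\lambda|Y]\|^2$. Hence $Z_\lambda-g_\lambda(Y)\to0$ in $L^2$.

*The value.* Apply Theorem 4.1 to near-optimal unsupervised codes with the standard Gaussian prior. This gives $\limsup(\mathcal L^*_\lambda-\mathcal U^*_\lambda)\le\Phi^*$.

Next apply it to $\kappa_\lambda$, with $B=0$ and an independent standard Gaussian $Z^*$. This gives $\mathcal U^*_\lambda\le\mathcal U_\lambda(\kappa_\lambda,\rho)+o(1)$ for every $\rho\in\mathcal P$. By (11) and (9), $\liminf(\mathcal L^*_\lambda-\mathcal U^*_\lambda)\ge\Phi^*$ along our subsequence. The original sequence was arbitrary, so the proof is complete. □

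### B.2 Proof of Theorem 3.2

Let $Z$ be admissible with finite entropy, and let $c_1\ge\dots\ge c_d$ be its canonical correlations with $X$. Their squares are the leading eigenvalues of $\Sigma_{XZ}\Sigma_Z^{-1}\Sigma_{ZX}$. This matrix is the covariance of the linear projection of $\mu(Y)$ on $Z$, so
$$\Sigma_{XZ}\Sigma_Z^{-1}\Sigma_{ZX}\preceq\Gamma,\qquad c_i\le\gamma_i. \tag{12}$$
The residual covariance $\Omega=\Sigma_Z-\Sigma_{ZX}\Sigma_{XZ}$ has determinant $\det\Sigma_Z\prod_i(1-c_i^2)$. Also,
$$\mathbb E\|Z-B^\top X\|^2\ge\|\mathbb EZ\|^2+\operatorname{tr}\Omega\ge\|\mathbb EZ\|^2+d+\log\det\Omega.$$
Therefore
$$\Phi(Z,B)\ge\tfrac12\sum_{i\le d}\log(1-c_i^2)+\Big[\tfrac12\log\det(2\pi e\,\Sigma_Z)-h(Z)\Big]+\tfrac12\|\mathbb EZ\|^2. \tag{13}$$
The bracket is nonnegative, and it vanishes only for Gaussian $Z$.

Along the subsequence in Theorem 3.1, the covariances converge and $\Sigma_Z\succ0$. Hence $\hat\gamma_i\to c_i$, and (13) gives the first claim of (i). If $\gamma_1>0$, take an admissible standard Gaussian $Z'$ whose first coordinate is comonotone with $U_1$. Then $\Sigma_{XZ'}\ne0$ and $\Phi(Z',\Sigma_{XZ'})=-\frac12\|\Sigma_{XZ'}\|_F^2<0$.

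For (ii), take $Z'_i=U_i/\sqrt{1-\gamma_i^2}$ when $\gamma_i>0$, and independent standard Gaussians otherwise. Let $B'$ have columns $\gamma_i\theta_i/\sqrt{1-\gamma_i^2}$. Then $\Phi(Z',B')=\frac12\sum_{i\le d}\log(1-\gamma_i^2)$. By (12) and (13), this is $\Phi^*$, and every minimizer is a centered Gaussian with $c_i=\gamma_i$. Thus $\hat\gamma_i\to\gamma_i$. With $\rho=\mathcal N(0,\Sigma_{Z_\lambda})$, the right side of (10) tends to $\Phi^*$, which proves (3).

Finally, let $(v_1,\dots,v_d)$ be a limit point of $(\hat\theta_1,\dots,\hat\theta_d)$. These vectors are orthonormal. The matrix inequality in (12), applied to $g_\lambda(Y)$, gives $v_i^\top\Gamma v_i\ge\gamma_i^2$. By induction on $i$, each $v_i$ is an eigenvector of $\Gamma$ for $\gamma_i^2$. Under the gap condition, $v_i=\pm\theta_i$. After choosing signs,
$$\gamma_i\,\mathbb E[\hat U_iU_i]=\mathbb E[\hat U_i\,\theta_i^\top X]=\hat\gamma_i+o(1),$$
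so $\hat U_i\to U_i$ in $L^2$. □

### B.3 Proof of Corollary 3.1

The first claim holds because $f_\lambda(Z_\lambda)-Y\to0$ and $Z_\lambda-g_\lambda(Y)\to0$ in $L^2$.

Suppose that $f_\lambda\to f$ locally in measure. Lemma A.1(ii), with $\rho=\rho_0$, gives $Y-f(Z_\lambda)\to0$ in probability. By Lusin's theorem, $f$ agrees with a continuous function outside a set of arbitrarily small $\rho_0$-measure. This set has uniformly small probability under $Z_\lambda$, by the same lemma. It also has small probability under $Z$, which has a density. Hence $Y-f(Z_\lambda)\to Y-f(Z)$ in law, and $Y=f(Z)$ almost surely. □

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

We may assume that $\Phi(Z^*,B)<\infty$. By Lemma A.3, it suffices to treat sequences with $\mathcal U_\lambda(\kappa_\lambda,\rho)\le\log V+O(1)$. We drop the subscript $\lambda$ from the code.

Fix $\epsilon_0>0$, and take $\mathcal A_i$, $R_i$ and $\Psi$ from Lemma A.4. Choose $L$ so that every $R_i$ lies in $\{z_1<L\}$, and take $F$ from Lemma A.3. Then fix $\epsilon\in(0,1)$.

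**Step 1: Good points.** By Lemma A.1, there are compact sets $\mathcal A_i'\subset\mathcal A_i$ and a number $K\ge1$, independent of $\lambda$, such that $Y$ is *good* with probability at least $1-\epsilon$. Here $y$ is good if $y\in\bigcup_i\mathcal A_i'$ and
$$\|g(y)\|,\ \|\alpha(y)\|\le K,\qquad \frac sK I_d\preceq S(y)^{1/2}\preceq KsI_d,\qquad \mathbb E_y\|y-f(Z)\|^2\le K\eta^2 .$$
Below, $C$ may depend on all choices made so far. It does not depend on $\lambda$ or on the parameters $N,\delta,t$ introduced next. Constants $C_d$ depend only on $d$.

If $t\ge1$, and $y,y'$ are good with $\|g(y)-g(y')\|\le5ts$, then
$$\|y-y'\|\le e^{Ct^2}\eta. \tag{14}$$
To see this, note that both posterior densities are at least $s^{-d}e^{-Ct^2}$ on the ball of radius $s$ about $g(y)$. Average the inequality $\|y-y'\|^2\le2\|y-f(z)\|^2+2\|y'-f(z)\|^2$ over that ball.

**Step 2: Cutting.** Let $N\ge2K/\epsilon$ be a constant. Its value is fixed in Step 4 and does not depend on $\delta$ or $t$. Let $\delta>0$ be small. Choose $t_0\ge1$ with $\mathbb P(K\|\xi\|\ge t_0)\le\epsilon$.

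Let $G_t$ be the open $ts$-neighborhood of $\{g(y):y\text{ good}\}$. For bounded $t$ and large $\lambda$, it lies in the ball $\mathcal B$ of radius $K+1$ about the origin. The shells $G_{2t}\setminus G_t$ for $t=t_0,2t_0,4t_0,\dots$ are disjoint. So we can choose $t\in[t_0,2^{\lceil|\mathcal B|/\delta\rceil}t_0]$ such that
$$H=G_{2t}\setminus G_t\quad\text{satisfies}\quad|H|\le\delta.$$
This $t$ depends on $\lambda$, but it stays bounded.

Tile $\mathbb R^d$, up to a null set, by open cubes of side $Nts$. Keep the cubes $Q$ that meet $G_t$. They lie in $\mathcal B$ for large $\lambda$. Call $z,z'\in Q\cap G_t$ *linked* if the segment between them lies in $G_{2t}$.

Suppose that $z,z'$ are linked, and that $y,y'$ are good points with $g(y)$ and $g(y')$ within $ts$ of $z$ and $z'$, respectively. Divide the segment into at most $\sqrt dN+1$ steps of length at most $ts$. Each division point is within $2ts$ of the encoder mean of a good point. Chaining (14) gives
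$$\|y-y'\|\le\Lambda\eta,\qquad\Lambda=Ne^{Ct^2}. \tag{15}$$

If $z,z'$ are not linked, their segment spends length at least $ts$ in $H$. This is a fraction at least $1/(N\sqrt d)$ of its length. The measure $\beta_Q$ of the unlinked pairs in $Q\cap G_t$ therefore satisfies
$$\beta_Q\le N\sqrt d\int_0^1\!\!\int_Q\!\int_Q\mathbf 1_H\big((1-x)z+xz'\big)\,dz\,dz'\,dx\le2^dN\sqrt d\,|Q|\,|H\cap Q| .$$
For the second inequality, change variables in $z'$ when $x\ge\frac12$, and in $z$ otherwise.

By averaging, there is a point $z_Q\in Q\cap G_t$ for which the set $E_Q\subset Q\cap G_t$ of points not linked to $z_Q$ satisfies
$$|E_Q|\le\min\big\{|Q\cap G_t|,\ \beta_Q/|Q\cap G_t|\big\}\le\sqrt{\beta_Q}.$$
By the Cauchy–Schwarz inequality, $E=\bigcup_QE_Q$ has measure at most $C\sqrt{N\delta}$. Since $\rho$ is bounded, Lemma A.1(ii) lets us fix $\delta$ so that $\mathbb P(Z\in E)\le\epsilon$.

For each $Q$, choose a good point $y_Q$ with $\|g(y_Q)-z_Q\|<ts$, and call it the *anchor* of $Q$. Say that $Q$ *serves* $y$ if
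$$y\text{ is good},\qquad\operatorname{dist}(g(y),Q)\le ts,\qquad\|y-y_Q\|\le\Lambda\eta .$$
If $Y$ is good, $\|Z-g(Y)\|<ts$ and $Z\notin E$, then (15) shows that the cube containing $Z$ serves $Y$. Hence
$$\mathbb P(Y\text{ is served by some cube})\ge1-3\epsilon. \tag{16}$$
Assign each served point to the first cube that serves it.

**Step 3: Repacking.** Give $Q$ the class $(b,i)$ if $y_Q\in\mathcal A_i'$ and $b=\lfloor\epsilon^{-1}\log\rho\rfloor$ at the center of $Q$. We let $b$ range over all values of this function on $\mathcal B$. The number $n_{\rm cl}$ of classes is then finite and independent of $N$, $t$ and $\lambda$. The sets $\mathcal A_i'$ are a positive distance apart, and $\Lambda\eta\to0$. So for large $\lambda$, a point served by a cube of class $(b,i)$ lies in $\mathcal A_i$.

Enumerate a grid of mesh comparable to $\eta$ on $[-K,K]^k$ in snake order. It has at most $CV$ cells. Within each class, sort the cubes by the cell containing $\alpha(y_Q)$. Into each list insert
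$$\big\lfloor\epsilon/(n_{\rm cl}|Q|\sup\rho)\big\rfloor$$
dummy entries, evenly spaced along the snake. The anchor of a dummy entry is the image under $\phi$ of the center of its cell. Since $|Q|=(Nt)^d/V$, consecutive anchors in every list are now at most $C(Nt)^d\eta$ apart.

Let $n_{bi}$ be the length of list $(b,i)$, which is of order $V$ as $\lambda\to\infty$. Put $m_{bi}=e^{b\epsilon}n_{bi}|Q|$ and $m_i=\sum_bm_{bi}$. The true cubes contribute at most a Riemann sum of $\rho$ to $\sum_im_i$, and the dummy entries contribute at most $\epsilon$. Thus, for large $\lambda$,
$$\sum_im_i\le1+2\epsilon. \tag{17}$$
The dummy entries also keep every $m_{bi}$ bounded away from zero.

Slice $R_i$ into slabs $R_{bi}$ of volume $|R_i|m_{bi}/m_i$. Apply Lemma A.2 to each slab, with $n=n_{bi}$. Suppose $Q$ is entry $u$ of list $(b,i)$. Let $Q^+$ be the concentric cube of side $(1+2\epsilon)Nts$, and let $T_Q$ be the map $z\mapsto\tau z+z_0$, $\tau>0$, that takes $Q^+$ onto $I_u$. Then
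$$\tau^d=\frac{e^{b\epsilon}|R_i|}{m_i(1+9d\epsilon)^d(1+2\epsilon)^d}. \tag{18}$$

We now define the new decoder $f'$:

- On $I_u$, it is $f\circ T_Q^{-1}$ followed by projection onto the closed ball of radius $\Lambda\eta$ about $y_Q$.
- At every other $z\in R_{bi}$, it is the anchor of entry $\nu(z)$.
- On $\{z_1\ge L\}$, it is the decoder of Lemma A.3.
- Elsewhere, it is zero.

A point $y$ assigned to $Q$ is encoded by $Z'=T_Q(Z)$. This posterior is Gaussian, with mean $g'(y)=T_Q(g(y))$ and the same condition number as before. Unserved points use the encoder of Lemma A.3. Let $\ell'_B$ be the pointwise conditional loss of the new code $\kappa'$. On $\{z_1<L\}$, $f'$ is bounded uniformly in $\lambda$. So $\ell_B'\le F$ at unserved points for large $\lambda$.

**Step 4: Reconstruction error.** Let $y$ be assigned to $Q$. The mean $g(y)$ lies in $Q^+$, at distance at least $\epsilon Nts/2$ from its boundary. If $Z\in Q^+$, then $\|y-f'(Z')\|\le\|y-f(Z)\|$, because $y$ belongs to the ball onto which we project.

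If $Z\notin Q^+$, then $\|\xi\|\ge\epsilon Nt/(2K)$. With $a$ the side of $I_u$, we always have
$$\frac{\|Z'-g'(y)\|}{\epsilon a}\le\frac{K\|\xi\|}{\epsilon Nt}\le\|\xi\| .$$
By Lemma A.2, the event $Z'\notin R_{bi}$ requires $\|\xi\|\ge\log n_{bi}$. By (7), it contributes $o(1)$ to the weighted error. If $Z'\in R_{bi}$, the same lemma gives $|\nu(Z')-u|\le e^{\|\xi\|}$, and hence
$$\|y-f'(Z')\|\le\big(2\Lambda+C(Nt)^de^{\|\xi\|}\big)\eta .$$
We have $\mathbb E[e^{2\|\xi\|};\|\xi\|\ge x]\le C_de^{-x^2/4}$. So the event $\{Z\notin Q^+,\ Z'\in R_{bi}\}$ contributes at most
$$C(Nt)^{2d}\exp\Big(Ct^2-\frac{\epsilon^2N^2t^2}{16K^2}\Big)$$
to the weighted error. Fix $N$ so large that this is at most $\epsilon$ for every $t\ge1$. Uniformly over served points, we obtain
$$\lambda\,\mathbb E_y\|y-f'(Z')\|^2\le\lambda\,\mathbb E_y\|y-f(Z)\|^2+\epsilon+o(1). \tag{19}$$

**Step 5: Total loss.** Let $y$ be assigned to a cube of class $(b,i)$. We compare the other terms of the two losses, uniformly in $y$:

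- The posterior entropy increases by $d\log\tau$.
- The old posterior concentrates near the center of $Q$, and $\rho$ is continuous, positive and bounded. So $\mathbb E_y\log\rho(Z)\le(b+1)\epsilon+o(1)$.
- The new mean lies in $R_i$, and the new covariance tends to zero because $\tau$ is bounded. So $\mathbb E_y\psi_B(y,Z')\le\sup_{z\in R_i}\psi_B(y,z)+o(1)$.

Together with (18) and (19), these bounds give, for large $\lambda$,
$$\ell'_B(y)\le\ell(y)+\Psi(y)+\log(m_i/P_i)+C_d\epsilon .$$
By $\log x\le x-1$, (16) and (17),
$$\sum_i\mathbb P(Y\in\mathcal A_i,\ Y\text{ served})\log\frac{m_i}{P_i}\le\sum_im_i-\mathbb P(Y\text{ served})\le5\epsilon .$$
Adding the unserved points, we find
$$\mathcal L_\lambda(\kappa',B)\le\mathcal U_\lambda(\kappa,\rho)+\mathbb E\Psi(Y)+C_d\epsilon+\mathbb E\big[F+|\Psi|+\ell^-;\ Y\text{ unserved}\big].$$
The integrable functions $F$ and $\Psi$ were fixed before $\epsilon$. The negative parts $\ell^-(Y)$ are uniformly integrable, since $\mathbb Ee^{-\ell(Y)}\le C_0$. By (16), the last term therefore tends to zero with $\epsilon$, uniformly in large $\lambda$. Let $\lambda\to\infty$, then $\epsilon\to0$, and then $\epsilon_0\to0$. □

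### C.2 Proof of Theorem 4.2

In this proof, constants depend only on $d$, $k$ and $\gamma$, and $\lambda$ is large in terms of $w$. Define $\tau$ by $\tau^2=\lambda\tau^{-2d/k}$, so that $\tau\to\infty$.

*An upper bound on the loss.* In a latent cube of large side $x$, the list code with $n=\lfloor cx^{d/k}\rfloor^k$ has $a\ge1$ if $c$ is small. It can therefore use unit variance. By (6), it encodes a data cube of side $r$ with error at most $Cr^2x^{-2d/k}$, apart from the negligible event in (7).

Encode the component $J=1$ in $[\tau,2\tau]^d$ and the component $J=0$ in $[0,w\tau]^d$. Take $B=0$, and let the decoder vanish elsewhere. The first component contributes at most $Cw\tau^2$ to (4). Since $d\le k$, the second contributes at most
$$Cw^2\tau^2+C\lambda w^4(w\tau)^{-2d/k}\le Cw^2\tau^2. \tag{20}$$

Now let $(g,f,B)$ minimize (4) up to $o(1)$, and put $e_j=\mathbb E[\|g(Y)\|^2;J=j]$. The upper bound just proved and (8) give
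$$e_1\le Cw\tau^2,\qquad\mathbb E\big[\|A-f(Z)\|^2\,\big|\,J=1\big]\le C\tau^{-2d/k}.$$

*The latent variance is large.* Let $\Sigma_1$ be the covariance of $g(Y)$ given $J=1$. The Gaussian bound on entropy, applied to $Z$ and to $A-f(Z)$, gives
$$\tfrac12\log\det(I_d+\Sigma_1)\ge I(A;Z\,|\,J=1)\ge h(A)-h(A-f(Z)\,|\,J=1)\ge d\log\tau-C .$$
Also $\operatorname{tr}\Sigma_1\le e_1/w\le C\tau^2$. Every eigenvalue of $\Sigma_1$ is therefore at least $c\tau^2$, and
$$\Sigma_{g(Y)}\succeq w\Sigma_1\succeq cw\tau^2I_d. \tag{21}$$

*The cross-covariance is small.* Write $\Delta=\|\Sigma_{Xg(Y)}\|_F$. For each $j$, the variables $U_i\mathbf 1_{\{J=j\}}$ are orthogonal, with squared norm $\mathbb P(J=j)$. Bessel's inequality gives
$$\Delta\le\gamma\big(\sqrt{e_0}+\sqrt{we_1}\big)\le\gamma\sqrt{e_0}+Cw\tau. \tag{22}$$

Consider the following competitor, with $B=0$. On $J=0$, use the list code in $[0,w\tau]^d$. On $J=1$, move $g(y)$ by $\pm v$, where $v=(2w\tau,0,\dots,0)$, with the plus sign exactly when $g_1(y)\ge0$. On the half-spaces $\{\pm z_1>w\tau\}$, decode by $f(z\mp v)$ projected onto $[0,1]^k$. Elsewhere outside the list cube, decode to zero.

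On $J=1$, the reconstruction error does not increase unless $\|\xi\|\ge w\tau$, and that event contributes $o(1)$ to the loss. The second moment of the encoder mean on $J=1$ is at most
$$e_1+4w\tau\sqrt{we_1}+4w^3\tau^2\le e_1+Cw^2\tau^2.$$
The cost on $J=0$ is bounded by (20).

For the original code, $\mathbb E\|g(Y)-B^\top X\|^2\ge e_0+e_1-\Delta^2$. Comparing the two losses gives $e_0\le\Delta^2+Cw^2\tau^2$. Since $\gamma<1$, (22) now implies $\Delta\le Cw\tau$. Finally, by (21),
$$\sum_{i\le d}\hat\gamma_i^2=\big\|\Sigma_{Xg(Y)}\Sigma_{g(Y)}^{-1/2}\big\|_F^2\le\frac{Cw^2\tau^2}{cw\tau^2}\le Cw .\qquad\square$$
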